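# Gradient Tracking without Stepsize Tuning: A Local Rule for Nonconvex Decentralized Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a lower-bounded average of nonconvex functions with Lipschitz gradients over a synchronous, possibly time-varying network with doubly stochastic, uniformly mixing weights. We give a stepsize rule for gradient tracking with local quasi-Newton directions. It uses no constant of the problem or the network, no function values, and no additional communication. For gradient-related directions, the smallest squared stationarity error is $O(1/T)$, and the whole sequence converges if a Łojasiewicz inequality holds at an accumulation point. Under the Polyak–Łojasiewicz inequality, convergence is linear after a polynomial transient. At a nondegenerate local minimizer, with bounded quasi-Newton matrices, the asymptotic convergence exponent is at least any prescribed fraction, less than one, of that of the best constant stepsize chosen in hindsight for the same matrices. The nodes coordinate their stepsizes through the logarithm of the error alone.

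## 1. INTRODUCTION

In decentralized optimization, $n$ nodes exchange messages with their neighbors in order to solve

$$
\min_{z\in\mathbb R^p}\;F(z):=\frac1n\sum_{i=1}^n f_i(z), \tag{1.1}
$$

where the smooth and possibly nonconvex function $f_i$ is available only to node $i$. Gradient tracking [4, 12, 14, 19] gives each node an estimate of $\nabla F$. Decentralized quasi-Newton methods [15, 17, 18, 20] multiply this estimate by a locally computed matrix.

Wu and Wang [17] placed many such methods in one framework, UDOA. They proved an $O(1/T)$ stationarity bound, and convergence of the whole sequence under the Kurdyka–Łojasiewicz (KŁ) property. Their stepsize depends on the Lipschitz constant, the spectral gaps, and bounds $\psi\le\Psi$ on the quasi-Newton matrices. It is at most $\psi/\Psi^2$, which is $10^{-18}$ for the safeguards of their two memoryless methods. In their experiments these methods use stepsizes between $0.022$ and $0.34$, selected separately for each data set.

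On a single machine, a line search closes this kind of gap. It gives global convergence under an angle condition, and it does not obstruct fast local convergence [13, Chapter 3]. On a network, no node can evaluate $F$. For this reason, Liu et al. [9] replace backtracking by two prescribed stages, and Shorinwa and Schwager [15] leave a distributed line search for future work.

Existing parameter-free methods solve parts of the problem. Kuruzov, Scutari and Gasnikov [7] obtain linear convergence for strongly convex losses by combining local backtracking with a minimum consensus on the stepsizes. Chen, Kuruzov and Scutari [3] remove the line search, again for convex problems. For nonconvex stochastic problems, Li et al. [8] use normalized steps and obtain a sublinear rate. We know of no rule that covers nonconvex problems with local quasi-Newton directions and also recovers the local speed of a tuned stepsize. *Can the nodes achieve both, without knowing any constant and without exchanging anything about their stepsizes?*

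We answer this question affirmatively. Our contributions are as follows.

1. We give a rule in which a node uses only the iteration counter, its own tracker and direction, and two stored scalars. For arbitrary directions, it satisfies an angle-weighted stationarity bound of Zoutendijk type (Theorem 2.2). Under the direction assumption of [17], with unknown constants, it retains the $O(1/T)$ rate and whole-sequence convergence under a KŁ exponent (Theorems 2.2 and 2.3).

2. Under the same direction assumption and the Polyak–Łojasiewicz (PŁ) inequality, the rule converges linearly after a polynomial transient. Its exponent is within an absolute factor of the one our analysis gives when all constants are known (Theorem 3.1).

3. Our main result compares the rule with the *best* constant stepsize for the given instance. Suppose in addition that the matrices are bounded and that the limit is a nondegenerate minimizer. Let $\rho^*<1$ be the best convergence factor of the linearized method over all constant stepsizes, for the same matrices. The rule has factor at most $(\rho^*)^{\exp(-2\delta)}$, where $\delta\in(0,1]$ is any tolerance chosen in advance (Theorem 3.2).

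The rule has two modes. The first modifies the scalar AdaGrad stepsize [5, 16]. The second is an oscillating function of the time and of the logarithm of the local error. It is related to dense search in adaptive stabilization [10], to the error-dependent gains of funnel control [6], and by analogy to phase stability in synchrotrons [11]. Its use for coordinating nodes and for attaining the best rate appears to be new.

Section 2 presents the algorithm, its global convergence, and the locking property of the second mode. Section 3 compares the rule with tuned stepsizes, and Section 4 discusses its limitations.

### 1.1. Notation

For $w=[w_1;\dots;w_n]\in\mathbb R^{np}$, we write $\bar w=\frac1n\sum_iw_i$ and $|w|=\|w\|/\sqrt n$. Here $\|\cdot\|$ is the Euclidean or spectral norm. Let $M=\frac1n\mathbf 1\mathbf 1^{\mathsf T}\otimes I_p$ and $w_\perp=w-Mw$. The local copy of $z$ at node $i$ is $x_i^t$, and $g_i^t=\nabla f_i(x_i^t)$. Iterations start at $t=1$. We set $-\ln0=+\infty$, and $|\tan|=+\infty$ at its poles.

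## 2. ALGORITHM DEVELOPMENT AND CONVERGENCE ANALYSIS

We consider the iteration

$$
x^{t+1}=A^tx^t-B^tu^t,\qquad v^{t+1}=C^tv^t+D^t(g^{t+1}-g^t),\qquad v^1=g^1. \tag{2.1}
$$

Node $i$ has a direction $d_i^t$, typically $H_i^tv_i^t$ for a quasi-Newton matrix $H_i^t$. It chooses its step $u_i^t$ as a multiple of $d_i^t$. UDOA is the case of fixed mixing matrices and $u^t=\alpha d^t$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $F\ge\underline F>-\infty$.

**Assumption 2.** Each of $A^t,B^t,C^t,D^t$ is the Kronecker product of a doubly stochastic matrix with $I_p$. There are $\Gamma\ge1$ and $\sigma\in(0,1)$ such that, for all $t,k\ge1$,

$$
\|A^{t+k-1}\cdots A^t-M\|\le\Gamma\sigma^k,\qquad \|C^{t+k-1}\cdots C^t-M\|\le\Gamma\sigma^k .
$$

Fixed mixing matrices of a connected graph satisfy this with $\Gamma=1$. The jointly connected time-varying networks of [12] with doubly stochastic weights are also covered. The next condition is that of [17]. We use it only where stated.

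**Assumption 3.** There are $\Psi\ge\psi>0$ such that $\langle v_i^t,d_i^t\rangle\ge\psi\|v_i^t\|^2$ and $\|d_i^t\|\le\Psi\|v_i^t\|$ for all $i,t$.

We put

$$
\gamma=1-\sigma,\qquad \Lambda=10\,\Gamma^2L/\gamma^2,\qquad \chi=\Psi/\psi .
$$

None of these constants, nor $n$, enters the stepsize rule.

### 2.1. The Local Stepsize Rule

Divide time into epochs $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. Fix $\delta\in(0,1]$. For $t\in I_k$, define the threshold and the phase

$$
h_t=2\ln t+\begin{cases}t^{1/4},&k\text{ even},\\ t^{1/3},&k\text{ odd},\end{cases}
\qquad\qquad \Phi(t,y)=\ln t+\frac1\delta\ln\frac ty .
$$

---

**Algorithm 1. Gradient tracking with local stepsizes**

Each node sets $S_i=1$. At iteration $t\in I_k$, node $i$ proceeds as follows.

1. If $t=2^k$, set $Q_i=0$. If $d_i^t=0$, set $u_i^t=0$ and $a_i^t=0$, and go to Step 4. Otherwise compute
$$
y_i^t=-\ln\big(\|v_i^t\|+\|d_i^t\|\big),\qquad a_i^t=\langle v_i^t,d_i^t\rangle/\|d_i^t\| .
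$$

2. *Phase step.* If $y_i^t\ge h_t$, set
$$
u_i^t=\min\big\{t,\ |\tan(\pi\Phi(t,y_i^t))|\big\}\,d_i^t .
$$

3. *Basic step.* If $y_i^t<h_t$, add $(a_i^t)^2$ to $Q_i$. Let $\theta=\min\{1,Q_i\}$ for even $k$, and $\theta=t^{-1/2}$ for odd $k$. Add $\theta(a_i^t)^2$ to $S_i$, and set
$$
\lambda_i^t=\theta/\sqrt{S_i},\qquad u_i^t=\lambda_i^ta_i^t\,d_i^t/\|d_i^t\| .
$$

4. Update $x_i$ and $v_i$ by (2.1).

---

The additional cost is three inner products per node and iteration. In the analysis, we regard the case $d_i^t=0$ as a basic step with $a_i^t=0$, and define $y_i^t$ by the same formula.

The idea of the phase step is as follows. Every positive stepsize is used along a family of curves $y=\text{const}\cdot t^{1+\delta}$. Suppose that this stepsize increases $-\ln(\text{error})$ faster than such a curve rises. Then $-\ln(\text{error})$ cannot fall far below the curve, whatever the other stepsizes do. Moreover, nodes whose errors differ by a polynomial factor have almost the same phase, while a node with a much smaller error takes a negligible step.

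**Table 1. Guarantees of related methods.**

| | UDOA [17] | [7] | [8] | Algorithm 1 |
|---|---|---|---|---|
| Nonconvex objectives | Yes | No | Yes | Yes |
| Quasi-Newton directions | Yes | No | No | Yes |
| Needs problem or network constants | Yes | No | No | No |
| Exchanges stepsizes | No | Yes | No | No |
| Linear rate under strong convexity | Yes | Yes | No | Yes |
| Competes with the best constant stepsize | No | No | No | Asymptotically |

### 2.2. Global Convergence

For $w$ with $Mw=0$, let $|w|_{A,t}=\sup_{k\ge0}\sigma^{-k}|A^{t+k-1}\cdots A^tw|$, and define $|w|_{C,t}$ in the same way. Then

$$
|w|\le|w|_{A,t}\le\Gamma|w|,\qquad |A^tw|_{A,t+1}\le\sigma|w|_{A,t},
$$

and likewise for $C$. We use the quantities

$$
G_t=\|\nabla F(\bar x^t)\|,\qquad V_t=|v^t|,\qquad U_t=|u^t|,\qquad W_t=\frac1n\sum_i\langle v_i^t,u_i^t\rangle .
$$

The network error and the potential, a variant of the one in [17], are

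$$
E_t=|v_\perp^t|_{C,t}+\frac{4\Gamma L}{\gamma}|x_\perp^t|_{A,t},\qquad P_t=F(\bar x^t)+\frac{2E_t^2}{\gamma\Lambda}.
$$

**Lemma 2.1.** *Under Assumptions 1 and 2, any choice of steps in (2.1) satisfies*

$$
|v^t-\mathbf 1\otimes\nabla F(\bar x^t)|\le E_t, \tag{2.2}
$$

$$
P_{t+1}\le P_t-W_t+2\Lambda U_t^2-\frac{E_t^2}{2\Lambda}. \tag{2.3}
$$

*Proof.* Double stochasticity preserves $\bar v^t=\bar g^t$, which is the only property of the initialization that we use. Hence the left side of (2.2) is at most $|v_\perp^t|+L|x_\perp^t|\le E_t$.

Write $X_t=|x_\perp^t|_{A,t}$ and $Z_t=|v_\perp^t|_{C,t}$. Since $x^{t+1}-x^t=(A^t-I)x_\perp^t-B^tu^t$, we have

$$
X_{t+1}\le\sigma X_t+\Gamma U_t,\qquad Z_{t+1}\le\sigma Z_t+\Gamma L(2X_t+U_t).
$$

Therefore $E_{t+1}\le(1-\frac\gamma2)E_t+\frac\gamma2\Lambda U_t$. By convexity of the square,

$$
\frac{2}{\gamma\Lambda}\big(E_{t+1}^2-E_t^2\big)\le-\frac{E_t^2}{\Lambda}+\Lambda U_t^2 .
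$$

Since $\bar x^{t+1}=\bar x^t-\bar u^t$, the descent lemma and (2.2) give

$$
F(\bar x^{t+1})\le F(\bar x^t)-W_t+E_tU_t+\tfrac L2U_t^2 .
$$

Add the last two inequalities, and use $E_tU_t\le E_t^2/(2\Lambda)+\Lambda U_t^2/2$ and $L\le\Lambda$. ∎

For later comparison, suppose that Assumption 3 holds and all constants are known. The constant stepsize $\alpha=\psi/(4\Lambda\Psi^2)$ then gives

$$
P_{t+1}\le P_t-\frac{V_t^2+E_t^2}{8\chi^2\Lambda}. \tag{2.4}
$$

We return to Algorithm 1. Let $\nu_t=t\exp(-h_t)$. Then $\nu_t\le t^{-1}\exp(-t^{1/4})$ and $\sum_t\nu_t^2<\frac14$. The two kinds of step satisfy

$$
\begin{aligned}
&\text{phase step:}&&\|u_i^t\|\le\nu_t,\quad\|v_i^t\|\le\nu_t;\\
&\text{basic step:}&&\langle v_i^t,u_i^t\rangle=\lambda_i^t(a_i^t)^2,\quad\|u_i^t\|=\lambda_i^t|a_i^t|,\quad\lambda_i^t\le1 .
\end{aligned}\tag{2.5}
$$

Let $\omega_i^t=|a_i^t|/\|v_i^t\|$ be the absolute cosine of the angle between $v_i^t$ and $d_i^t$, with $\omega_i^t=1$ if $v_i^t=0$. Let $\bar\omega^t$ be its average over the nodes, and put

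$$
\Delta=P_1-\underline F,\qquad K=3+2\Delta+8\Lambda\ln(e+8\Lambda).
$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let the directions be arbitrary. For every even $k$, Algorithm 1 satisfies*

$$
\frac1{2^k}\sum_{t\in I_k}\big(\bar\omega^tG_t+E_t\big)\le\frac{2K}{2^{k/2}} . \tag{2.6}
$$

*Moreover, $E_t\to0$, and $\lambda_i^t\to0$ along the basic steps of each node. If Assumption 3 also holds, then*

$$
\min_{t\le T}\,(G_t+E_t)^2\le\frac{32\,\chi^2K^2}{T}\qquad\text{for all }T\ge1 . \tag{2.7}
$$

*Proof.* If a basic step changes $S_i$ from $S$ to $S^+$, then

$$
\langle v_i^t,u_i^t\rangle=\frac{S^+-S}{\sqrt{S^+}}\ge\sqrt{S^+}-\sqrt S,\qquad \|u_i^t\|^2\le\frac{S^+-S}{S^+}\le\ln\frac{S^+}{S}.
$$

Let $\beta_T=\frac1n\sum_i\sqrt{S_i}$ after iteration $T$. Summing (2.3), and using (2.5) and Jensen's inequality, gives

$$
P_{T+1}-\underline F+\sum_{t\le T}\frac{E_t^2}{2\Lambda}+\beta_T-1\le\Delta+4\Lambda\ln\beta_T+\frac{1+2\Lambda}4 .
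$$

Since $\ln\beta\le\beta/(8\Lambda)+\ln(8\Lambda)-1$, we obtain

$$
P_{T+1}-\underline F+\sum_{t\le T}\frac{E_t^2}{2\Lambda}+\frac{\beta_T}2\le\frac K2 . \tag{2.8}
$$

Thus each $S_i$ has a finite limit $S_i^\infty$, with $\frac1n\sum_i\sqrt{S_i^\infty}\le K$. Also $\sum_tE_t^2\le\Lambda K\le K^2/8$, so $E_t\to0$.

Let $Q_{i,k}$ be the value of $Q_i$ at the end of an even epoch $I_k$. During that epoch, $S_i$ increases by at least

$$
\int_0^{Q_{i,k}}\min\{1,q\}\,dq\ \ge\ Q_{i,k}-\tfrac12 .
$$

These integrals are summable, so $Q_{i,k}\to0$. Hence $\lambda_i^t\to0$ in the even epochs, while $\lambda_i^t\le t^{-1/2}$ in the odd ones. The same bound and (2.5) give

$$
\sum_{t\in I_k}(a_i^t)^2\le Q_{i,k}+\tfrac14\le S_i^\infty .
$$

By (2.2), $\bar\omega^tG_t\le\frac1n\sum_i|a_i^t|+E_t$. The Cauchy–Schwarz inequality now bounds the left side of (2.6) by $2^{-k/2}(K+2K/\sqrt8)$.

Under Assumption 3, $\bar\omega^t\ge1/\chi$. The last even epoch completed by time $T$ has $2^k>T/8$, which gives (2.7). ∎

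The bound (2.6) needs no eigenvalue safeguards. For example, if at each iteration at least one node has its cosine bounded away from zero, then $\liminf G_t=0$, whatever directions the other nodes use.

### 2.3. Convergence under the KŁ Property

Under Assumption 3, every step satisfies $\|u_i^t\|\|v_i^t\|\le\chi\langle v_i^t,u_i^t\rangle$. Suppose that all basic steps at time $t$ have $\lambda_i^t\le1/(6\Lambda)$. Then (2.3) and (2.5) give

$$
P_{t+1}\le P_t-\frac{W_t}2-\Lambda U_t^2-\frac{E_t^2}{2\Lambda}+3\Lambda\nu_t^2 . \tag{2.9}
$$

By Theorem 2.2, this holds for all large $t$. We can therefore adapt the usual KŁ argument [1], although the nodes use different stepsizes.

**Theorem 2.3.** *Under Assumptions 1–3, $G_t\to0$. Suppose also that $z^*$ is an accumulation point of $\{\bar x^t\}$, and that*

$$
\|\nabla F(z)\|\ge\kappa|F(z)-F(z^*)|^{\vartheta}
$$

*near $z^*$ for some $\kappa>0$ and $\vartheta\in(0,1)$. Then $\sum_tU_t<\infty$, and $x_i^t\to z^*$ for every $i$.*

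*Proof.* Since $U_t\le n^{-1/2}\sum_i\|u_i^t\|$, inequality (2.2) gives

$$
G_tU_t\le\sqrt n\,(\chi W_t+E_tU_t).
$$

Let $\tau_t=(\sum_{s\ge t}\nu_s^2)^{1/2}$, which is summable, and let $\widehat P_t=P_t+3\Lambda\tau_t^2$. By (2.9), there is $c>0$ such that, for large $t$,

$$
\widehat P_t-\widehat P_{t+1}\ge c\,U_t(G_t+E_t+U_t). \tag{2.10}
$$

Hence $|G_{t+1}^2-G_t^2|\le2LG_tU_t+L^2U_t^2$ is summable. Thus $G_t$ converges, and its limit is zero by (2.6).

For the second assertion, we may assume $F(z^*)=0$ and $\vartheta\ge\frac12$. Then $\widehat P_t$ eventually decreases to zero. When $t$ is large and $\bar x^t$ lies in a suitable ball around $z^*$, the KŁ inequality gives

$$
\widehat P_t^{\,\vartheta}\le c'(G_t+E_t+\tau_t).
$$

If $U_t\ge\tau_t$, then (2.10) and concavity imply $\widehat P_t^{\,1-\vartheta}-\widehat P_{t+1}^{\,1-\vartheta}\ge(1-\vartheta)cU_t/c'$. So in all cases

$$
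\|\bar x^{t+1}-\bar x^t\|\le U_t\le\tau_t+c''\big(\widehat P_t^{\,1-\vartheta}-\widehat P_{t+1}^{\,1-\vartheta}\big). \tag{2.11}
$$

Choose a large $t$ for which $\|\bar x^t-z^*\|+\sum_{s\ge t}\tau_s+c''\widehat P_t^{\,1-\vartheta}$ is less than the radius of the ball. By induction using (2.11), all later averages stay in the ball. Summing (2.11) and using $E_t\to0$ completes the proof. ∎

### 2.4. Phase Locking

In this subsection Assumptions 1–3 hold. We also suppose that there are $F^*\ge\underline F$, $\mu\in(0,L]$ and $t_*$ such that

$$
2\mu\big(F(\bar x^t)-F^*\big)\le G_t^2\le2L\big(F(\bar x^t)-F^*\big)\qquad(t\ge t_*). \tag{2.12}
$$

Define

$$
R_t=(P_t-F^*)^{1/2},\qquad Y_t=-\ln R_t,\qquad c_1=(1+\Psi)\sqrt n\,\big(\sqrt{2L}+\sqrt{\gamma\Lambda/2}\big).
$$

From (2.2), (2.3), (2.12), and the inequalities $\gamma\Lambda\ge10\mu$ and $W_t\ge0$, we obtain

$$
R_t^2\le\frac2\mu\big(V_t^2+E_t^2\big),\qquad \|v_i^t\|+\|d_i^t\|\le c_1R_t,\qquad R_{t+1}\le R_t+\sqrt{2\Lambda}\,U_t . \tag{2.13}
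$$

Every step satisfies $\|u_i^t\|\le t\exp(-y_i^t)$. Consequently, for large $t$,

$$
y_i^t\ge Y_t-\ln t,\qquad Y_{t+1}\ge Y_t-2\ln t . \tag{2.14}
$$

We first show that the odd epochs bring the error into the range of the phase steps.

**Lemma 2.4.** *If $t_0$ is a sufficiently large power of $4$, then $Y_{t_0}\ge t_0^{1/3}$.*

*Proof.* Put $T=t_0/2$, so that $\{T,\dots,2T-1\}$ is an odd epoch. Its basic steps satisfy

$$
\frac1{nK\sqrt t}\le\lambda_i^t\le\frac1{\sqrt t}.
$$

Thus (2.9) holds there if $T\ge36\Lambda^2$. By (2.5), $W_t\ge(V_t^2-\nu_t^2)/(nK\chi^2\sqrt t)$. With $c_2=\mu/(4nK\chi^2)$, inequalities (2.9) and (2.13) give

$$
R_{t+1}^2\le\big(1-c_2t^{-1/2}\big)R_t^2+(1+3\Lambda)\,t^{-2}\exp(-2t^{1/3}).
$$

Let $m_t=R_t^2\exp(2t^{1/3})$. For large $T$,

$$
2(t+1)^{1/3}-2t^{1/3}\le\tfrac23t^{-2/3}\le\tfrac12c_2t^{-1/2},
$$

and hence

$$
m_{t+1}\le\exp\big(-\tfrac12c_2t^{-1/2}\big)\,m_t+2(1+3\Lambda)\,t^{-2}.
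$$

By (2.8), $R_T^2\le K$. Iterating over the epoch yields

$$
m_{2T}\le K\exp\big(2T^{1/3}-c_2\sqrt T/3\big)+2(1+3\Lambda)/T,
$$

which is at most $1$ for large $T$. ∎

**Definition 2.5.** A stepsize $\alpha>0$ *sustains the exponent* $r>0$ if there are an integer $N\ge1$ and a number $\eta>0$ such that, for all sufficiently large $t$,

$$
\max_{t\le s<t+N}|u^s-\alpha d^s|\le\eta R_t\quad\Longrightarrow\quad R_{t+N}\le e^{-rN}R_t . \tag{2.15}
$$

Fix such $\alpha,r,N,\eta$, and enlarge $t_*$ so that (2.15) holds for $t\ge t_*$. For $\varphi\in\pi^{-1}\arctan\alpha+\mathbb Z$, define the curve

$$
b_\varphi(t)=e^{-\delta\varphi}\,t^{1+\delta}.
$$

Then $\Phi(t,y)=\varphi+\delta^{-1}\ln(b_\varphi(t)/y)$. The next lemma shows that, near one of these curves, the whole network behaves as if it had agreed on $\alpha$.

**Lemma 2.6.** *The following holds for all sufficiently large $t$, uniformly in $\varphi$. If $b_\varphi(s)\ge1.1h_s$ for all $s\ge t$, and*

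$$
b_\varphi(t)-4\ln t\le Y_t\le b_\varphi(t),
$$

*then $Y_{t+N}\ge Y_t+rN$.*

*Proof.* Let $t\le s<t+N\le2t$. By (2.14), $y_i^s\ge Y_t-4N\ln t$ for every node. We distinguish two cases.

**Case I:** $y_i^s>Y_t+2\ln t$. For either kind of step,

$$
\|u_i^s-\alpha d_i^s\|\le(s+\alpha)\exp(-y_i^s)\le(2t+\alpha)\,t^{-2}R_t\le t^{-1/5}R_t .
$$

**Case II:** $y_i^s\le Y_t+2\ln t$. Then $|y_i^s-b_\varphi(t)|\le8N\ln t$. Since $b_\varphi(t)\ge t^{1/4}$ and $1\le b_\varphi(s)/b_\varphi(t)\le(1+N/t)^2$, we get

$$
y_i^s/b_\varphi(s)=1+O\big(Nt^{-1/4}\ln t\big),
$$

with an absolute implied constant. For large $t$ this gives $y_i^s\ge h_s$, so node $i$ takes a phase step. Its phase is $\varphi+O(\delta^{-1}Nt^{-1/4}\ln t)$, so its stepsize differs from $\alpha$ by at most $t^{-1/5}$. Thus

$$
\|u_i^s-\alpha d_i^s\|\le t^{-1/5}c_1R_s .
$$

Together the two cases give

$$
|u^s-\alpha d^s|\le t^{-1/5}(c_1R_s+R_t). \tag{2.16}
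$$

In particular, $U_s\le(\alpha+1)c_1R_s+R_t$. By (2.13) and induction, $R_s\le c_3^{N-1}R_t$, where

$$
c_3=1+\sqrt{2\Lambda}\,\big((\alpha+1)c_1+1\big).
$$

The right side of (2.16) is therefore at most $\eta R_t$ for large $t$, and (2.15) applies. ∎

To state a bound on the transient, put

$$
\Omega=2+n+L+\mu^{-1}+\Psi+\psi^{-1}+\Gamma+\gamma^{-1}+\Delta .
$$

**Theorem 2.7.** *Let Assumptions 1–3 and (2.12) hold. If some stepsize $\alpha$ sustains the exponent $r$, then Algorithm 1 satisfies*

$$
R_t\le\exp\big(-e^{-2\delta}\,r\,t\big) \tag{2.17}
$$

*for all large $t$. If $N=1$ and $r\le1$, it suffices that*

$$
t\ge\big(\Omega+t_*+\alpha+r^{-1}+\eta^{-1}\big)^q,
$$

*where $q$ depends only on $\delta$.*

*Proof.* Fix a large power $t_0$ of $4$, with $r\le2\ln t_0$, beyond which (2.14) and Lemmas 2.4 and 2.6 apply. The slope of $b_\varphi$ is at most $r$ up to the time

$$
t_\varphi=e^{\varphi}\Big(\frac r{1+\delta}\Big)^{1/\delta}.
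$$

Call a pair $(\varphi,t')$, with $t'$ an integer in $[t_0,t_\varphi]$, a *start* if

$$
Y_{t'}\ge b_\varphi(t')\qquad\text{and}\qquad b_\varphi(s)\ge1.1h_s\quad\text{for all }s\ge t'.
$$

**Step 1: following one curve.** We claim that a start implies

$$
Y_t\ge b_\varphi(t)-4N\ln t\qquad(t'\le t\le t_\varphi). \tag{2.18}
$$

Call $t\ge t'$ good if $Y_t\ge b_\varphi(t)-4\ln t$. The time $t'$ is good. Let $t$ be good, with $t+N\le t_\varphi$.

- If $Y_t\ge b_\varphi(t)$, then (2.14) gives $Y_{t+1}\ge b_\varphi(t+1)-r-2\ln t$. So $t+1$ is good.
- Otherwise, Lemma 2.6 gives $Y_{t+N}-Y_t\ge rN\ge b_\varphi(t+N)-b_\varphi(t)$. So $t+N$ is good.

Thus every integer in $[t',t_\varphi]$ is at most $N-1$ steps after a good time. In each such step, $Y-b_\varphi$ decreases by at most $r+2\ln t\le4\ln t$. This proves (2.18).

**Step 2: passing to the next curve.** Let $(\varphi,t')$ be a start, and put $t''=\lfloor t_\varphi\rfloor$. For large $t_0$,

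$$
b_\varphi(t'')-b_{\varphi+1}(t'')\ge(1-e^{-\delta})(t'')^{1/4}\ge4N\ln t''.
$$

So (2.18) gives $Y_{t''}\ge b_{\varphi+1}(t'')$. For $s\ge t''\ge t_\varphi/2$, we also have

$$
b_{\varphi+1}(s)=\frac{e^{-\delta}}{1+\delta}\,rs\Big(\frac s{t_\varphi}\Big)^{\delta}\ge\frac{rs}{11}\ge1.1h_s . \tag{2.19}
$$

Hence $(\varphi+1,t'')$ is a start.

**Step 3: the first start.** Choose $\varphi_0$ such that

$$
e^{-\delta}t_0^{1/3}<b_{\varphi_0}(t_0)\le t_0^{1/3}.
$$

Lemma 2.4 gives $Y_{t_0}\ge b_{\varphi_0}(t_0)$. The epoch $[t_0,2t_0)$ is even. On it, $b_{\varphi_0}(s)\ge t_0^{1/3}/e\ge1.1h_s$ for large $t_0$. For $s\ge2t_0$,

$$
\frac{b_{\varphi_0}(s)}{s^{1/3}}\ge e^{-\delta}\,2^{2/3+\delta}\ge\frac{2^{5/3}}e>1.16,
$$

whereas $h_s\le1.05\,s^{1/3}$. Finally,

$$
t_{\varphi_0}=t_0\Big(\frac{r\,t_0}{(1+\delta)\,b_{\varphi_0}(t_0)}\Big)^{1/\delta}\in\big[t_0,\ t_0^{1+1/\delta}\big]
$$

for large $t_0$. Therefore $(\varphi_0,t_0)$ is a start.

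By induction, (2.18) holds for the curve $b_{\varphi+1}$ on $[t_\varphi,t_{\varphi+1}]$, for $\varphi=\varphi_0,\varphi_0+1,\dots$. The identity in (2.19) then gives, for $t\ge t_0^{1+1/\delta}$,

$$
Y_t\ge\frac{e^{-\delta}}{1+\delta}\,rt-4N\ln t\ge e^{-2\delta}rt .
$$

The last inequality holds for large $t_0$ because $1+\delta<e^\delta$.

Now let $N=1$ and $r\le1$. Every requirement on $t_0$ in this subsection follows from $t_0\ge2t_*$ and finitely many inequalities $t_0^{a}\ge b\ln t_0$. Here $a>0$ is absolute, and $b$ is bounded by a fixed polynomial in $\Omega,\alpha,r^{-1},\eta^{-1},\delta^{-1}$. This proves the last assertion. ∎

## 3. COMPARISON WITH TUNED STEPSIZES

### 3.1. Under the PŁ Inequality

Suppose that $\|\nabla F\|^2\ge2\mu(F-F^*)$, where $F^*=\inf F$. By (2.4) and (2.13), the stepsize computed from all the constants contracts $P_t-F^*$ by the factor $1-\mu/(16\chi^2\Lambda)$. Algorithm 1 attains the same exponent up to an absolute factor.

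**Theorem 3.1.** *Let Assumptions 1–3 hold with $\underline F=F^*=\inf F$. Suppose that $\|\nabla F\|^2\ge2\mu(F-F^*)$ on $\mathbb R^p$, with $0<\mu\le L$. There is $q'$, depending only on $\delta$, such that*

$$
P_t-F^*\le\exp\Big(-\frac{\mu\,t}{500\,\chi^2\Lambda}\Big)\qquad\text{for all }t\ge\Omega^{q'} . \tag{3.1}
$$

*If instead the inequality holds near a local minimizer $z^*$, with $F^*=F(z^*)$, and $z^*$ is an accumulation point of $\{\bar x^t\}$, then the estimate in (3.1) holds for all large $t$.*

*Proof.* In the global case, (2.12) holds with $t_*=1$. Its upper bound follows by taking a gradient step with stepsize $1/L$. In the local case, Theorem 2.3 gives $\bar x^t\to z^*$, and the same argument applies for large $t$.

Let $\alpha=\psi/(8\Lambda\Psi^2)$, and suppose that $|u^t-\alpha d^t|\le\eta R_t$. Then

$$
W_t\ge\alpha\psi V_t^2-c_1\eta R_t^2,\qquad 2\Lambda U_t^2\le\tfrac12\alpha\psi V_t^2+4\Lambda\eta^2R_t^2 .
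$$

By (2.3) and (2.13),

$$
R_{t+1}^2\le\Big(1-\frac{\mu}{32\chi^2\Lambda}+c_1\eta+4\Lambda\eta^2\Big)R_t^2 .
$$

Take

$$
\eta=\min\Big\{1,\ \frac{\mu}{64\chi^2\Lambda(c_1+4\Lambda)}\Big\}.
$$

Then $\alpha$ sustains $r=\mu/(128\chi^2\Lambda)$ with $N=1$, from time $t_*$ on. The numbers $\alpha,r^{-1},\eta^{-1}$ are bounded by a polynomial in $\Omega$. Theorem 2.7 and $64e^2<500$ complete the proof. ∎

### 3.2. The Best Constant Stepsize

Bounds in terms of $L,\mu,\psi,\Psi$ do not show the benefit of good quasi-Newton matrices. We now use a benchmark that involves none of these constants.

Let $d_i^t=H_i^tv_i^t$, and let $H^t$ be block diagonal with blocks $H_i^t$. At a stationary point $z^*$, let $J$ be block diagonal with blocks $J_i=\nabla^2f_i(z^*)$. In the variables $\xi=x-\mathbf 1\otimes z^*$ and $\zeta=v_\perp$, the linearization of (2.1) with $u^t=\alpha d^t$ is the map $\mathcal T_\alpha^t:(\xi,\zeta)\mapsto(\xi^+,\zeta^+)$ given by

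$$
\xi^+=A^t\xi-\alpha B^tH^t(\zeta+MJ\xi),\qquad \zeta^+=C^t\zeta+(D^t-M)J(\xi^+-\xi).
$$

It acts on the space where $M\zeta=0$. For bounded $\{H^t\}$, define

$$
\rho(\alpha)=\lim_{N\to\infty}\Big(\limsup_{t\to\infty}\big\|\mathcal T_\alpha^{t+N-1}\cdots\mathcal T_\alpha^t\big\|\Big)^{1/N},\qquad \rho^*=\inf_{\alpha>0}\rho(\alpha).
$$

The limit exists by submultiplicativity. Thus $\rho^*$ is the best uniform convergence factor of a constant stepsize, for the mixing and quasi-Newton matrices of the given run. If the network is fixed and $H^t$ converges, then $\rho(\alpha)$ is exactly the spectral radius of the limiting iteration matrix of UDOA.

**Theorem 3.2.** *Let Assumptions 1–3 hold, with $d_i^t=H_i^tv_i^t$ and $\sup_t\|H^t\|<\infty$. Let $z^*$ be an accumulation point of $\{\bar x^t\}$ near which every $f_i$ is twice continuously differentiable. Suppose that $\nabla^2F(z^*)\succ0$ and $\rho^*<1$. Then Algorithm 1 satisfies*

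$$
\limsup_{t\to\infty}\|x^t-\mathbf 1\otimes z^*\|^{1/t}\le(\rho^*)^{\exp(-2\delta)} . \tag{3.2}
$$

*Proof.* By Theorem 2.3, $z^*$ is stationary. It is therefore a nondegenerate local minimizer, and the KŁ inequality holds there with exponent $\frac12$. Hence the whole sequence converges, and (2.12) holds eventually with $F^*=F(z^*)$.

Put $\Xi^t=(\xi^t,\zeta^t)$. Since $F-F^*$ is comparable to $\|z-z^*\|^2$ near $z^*$, there is $c\ge1$ such that

$$
\|\Xi^t\|/c\le R_t\le c\,\|\Xi^t\|
$$

for large $t$.

Take $\alpha,r>0$ with $\rho(\alpha)<e^{-r}$. We can fix $N$ so that, for all large $t$,

$$
\big\|\mathcal T_\alpha^{t+N-1}\cdots\mathcal T_\alpha^t\big\|\le\frac{e^{-rN}}{2c^2}.
$$

Expanding the gradients at $z^*$ in (2.1) gives

$$
\Xi^{s+1}=\mathcal T_\alpha^s\,\Xi^s+O\big(|u^s-\alpha d^s|\big)+o\big(\|\Xi^s\|\big).
$$

The maps $\mathcal T_\alpha^s$ are uniformly bounded. So the hypothesis of (2.15) implies

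$$
\big\|\Xi^{t+N}-\mathcal T_\alpha^{t+N-1}\cdots\mathcal T_\alpha^t\,\Xi^t\big\|\le\big(O(\eta)+o(1)\big)\|\Xi^t\|,
$$

where the first constant does not depend on $t$. For small $\eta$ and large $t$, we conclude that $R_{t+N}\le e^{-rN}R_t$. Thus $\alpha$ sustains $r$. Apply Theorem 2.7, and let $r$ increase to $-\ln\rho^*$. ∎

The stepsize $\alpha$ in this proof need not satisfy any condition for global convergence. It can be far larger than the stepsizes allowed by (2.4) or by [17]. In particular, the rule preserves the advantage of good curvature information.

**Corollary 3.3.** *Let the hypotheses of Theorem 3.2 other than $\rho^*<1$ hold, and put $\bar J=\nabla^2F(z^*)$. Suppose that the $H_i^t$ are symmetric and that, for some $b>0$ and $\chi_0\ge1$,*

$$
b\,\bar J^{-1}\preceq H_i^t\preceq\chi_0\,b\,\bar J^{-1}
$$

*for all $i$ and all large $t$. Let $L_0=\max_i\|\bar J^{-1/2}J_i\bar J^{-1/2}\|$. Then (3.2) holds, and*

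$$
\rho^*\le\exp\Big(-\frac{\gamma^2}{320\,\Gamma^2L_0\chi_0^2}\Big).
$$

*If every $J_i\succeq0$, then $L_0\le n$, so the bound is independent of the condition number of $\bar J$.*

*Proof.* The maps $\mathcal T_\alpha^t$ describe (2.1) for the quadratics $\frac12z^{\mathsf T}J_iz$, started from any state with $\bar v=\bar g$. The change of variables $z\mapsto\bar J^{1/2}z$ leaves $\rho(\alpha)$ unchanged. In the new variables, $L=L_0$, $\mu=1$ and $\chi=\chi_0$.

By (2.4) and the first inequality in (2.13), a suitable constant stepsize contracts the potential by the factor

$$
1-\frac{\gamma^2}{160\,\Gamma^2L_0\chi_0^2}.
$$

The potential is uniformly comparable to $\|\Xi\|^2$, which gives the bound. Finally, if all $J_i\succeq0$, then $J_i\preceq n\bar J$. ∎

### 3.3. The Constant in the Nonconvex Bound

To reach $G_t<\epsilon$, the tuned method (2.4) needs $O(\chi^2\Lambda\Delta/\epsilon^2)$ iterations. The bound (2.7) has the same order in $\epsilon$, but it is quadratic in $L$, up to logarithms. An interpolation argument in the manner of [2] shows that this cannot be avoided by a deterministic rule that uses no function values.

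**Proposition 3.4.** *Suppose that all nodes use the same deterministic rule $u_i^t=\alpha_i^td_i^t$, where $\alpha_i^t\ge0$ depends only on $t$ and $(x_i^s,v_i^s,d_i^s)_{s\le t}$. Consider instances with $p=1$, $d_i^t=v_i^t$ and $\Delta\le1$, and let $\epsilon\in(0,1]$. Suppose that on every such instance with $L=1$, the rule reaches $G_t<\epsilon$ at some $t\le K_0/\epsilon^2$. Then for every $L\ge1$ there is such an instance on which $G_t=\epsilon$ for all $t\le L^2/(64K_0\epsilon^2)$.*

*Proof.* Take $f_i=F$ and $x^1=0$, so that the nodes remain identical. If all observed derivatives equal $-\epsilon$, the rule generates points $z_1=0$ and $z_{t+1}=z_t+s_t$, with $s_t\ge0$. Let $T_L$ be the first $T$ for which

$$
\sum_{t\le T}\big(\epsilon s_t-Ls_t^2/4\big)>\tfrac12,
$$

and let $T_L=\infty$ if there is none.

For a finite $T\le T_L$, define $F(0)=0$ and

$$
F'(z)=-\epsilon+L\operatorname{dist}\big(z,\ (-\infty,0]\cup\{z_1,\dots,z_T\}\big).
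$$

Then $F(z_{t+1})-F(z_t)=-\epsilon s_t+Ls_t^2/4$ for $t<T$. So $F(z_t)\ge-\frac12$ for $t\le T$.

On the left half of each interval $[z_t,z_{t+1}]$, and beyond $z_T$, the function falls by at most $\epsilon^2/(2L)\le\frac12$. On each right half it is concave. Hence $F\ge-1$. On this instance, $G_t=\epsilon$ for all $t\le T$.

The hypothesis therefore gives $T_1\le K_0/\epsilon^2$. Since $\epsilon\sum_{t\le T_1}s_t>\frac12$, the Cauchy–Schwarz inequality gives $\sum_{t\le T_1}s_t^2\ge1/(4K_0)$. Clearly $T_L\ge T_1$. If $T_L$ is finite, put $\Sigma=\sum_{t\le T_L}s_t^2$. Then $\epsilon\sqrt{T_L\Sigma}\ge L\Sigma/4$, and so

$$
T_L\ge\frac{L^2\Sigma}{16\epsilon^2}\ge\frac{L^2}{64K_0\epsilon^2}. \qquad∎
$$

## 4. CONCLUSIONS

We have given a local substitute for the line search in gradient tracking. With gradient-related directions and no known constants, it keeps the $O(1/T)$ nonconvex bound and whole-sequence convergence under a KŁ exponent. It converges linearly under the PŁ inequality. At a nondegenerate minimizer, with bounded matrices, its exponent is as close as desired to that of the best constant stepsize. The nodes send only the messages of the underlying method.

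The results have several limits.

- The rule requires exact gradients and a common iteration counter.
- The transient in Theorem 3.1 is a polynomial of high degree, and Theorem 3.2 is asymptotic. We report no experiments and make no claim about efficiency at moderate accuracy.
- The benchmark $\rho^*$ uses the matrices of the actual run. A secant update could generate different matrices under another stepsize.
- For KŁ exponents above $\frac12$, we prove convergence but do not recover the sublinear rates of [17].
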